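# How Much Margin Survives Hashing? Sharp Worst-Case Constants for Kernel SVMs on Label-Oblivious Hash Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-SVM replaces a kernel SVM by a linear SVM on binary codes. This paper determines how much of the hard margin that replacement must lose in the worst case, when the kernel is normalized and the code is chosen without the labels. The code may have any length and may depend arbitrarily on the unlabeled data.

Over all finite data sets and all normalized kernels, the best fraction of the margin that can be retained is $\sqrt{2/\pi}\approx0.798$. For the Gaussian kernel, with no bound on the input dimension, it is $2\sqrt2/\pi\approx0.900$. With its full subspace and long codes, the hashing scheme of Hash-SVM approaches the first constant and does no better in the worst case on the Gaussian kernel. Signs of random Fourier features approach the second constant.

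Our contribution is the pair of matching impossibility results. The Gaussian one rests on a sharp inequality: on a closed manifold of nonnegative Ricci curvature with normalized volume, every nonconstant Laplace eigenfunction satisfies $\|u\|_1\le\frac{2\sqrt2}{\pi}\|u\|_2$.

## 1. Introduction

Binary codes make kernel machines cheap to store and to train. In Hash-SVM, Mu, Hua, Fan and Chang [11] encode each sample by $k$ bits and use $1-2D_{ham}/k$ in place of the normalized kernel, where $D_{ham}$ is the Hamming distance. Their *kernelized random subspace hashing* (KRSH) obtains each bit from a random hyperplane in a subspace of the feature space.

The resulting surrogate is biased, and the error bound in [11, Theorem 4.1] has a term that grows with the number of support vectors even for infinitely many bits. The authors raise the question of an exact hashing scheme for general kernels. The triangle inequality rules this out, already for the Gaussian kernel [4, 5].

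An SVM, however, does not need exact kernel values. Its standard guarantees depend on the margin, which a biased surrogate could preserve or even enlarge. We therefore ask what fraction of the margin the best possible code retains. As in Hash-SVM, the code is computed once from the unlabeled samples and then serves every classification task on them. Without this restriction, the label itself would be a perfect one-bit code. We make two contributions.

**Sharp Limits for All Label-Oblivious Codes:** For every $\epsilon>0$ we construct a finite Euclidean data set on which every code, of every length, retains at most a fraction $2\sqrt2/\pi+\epsilon$ of the Gaussian-kernel margin of some labeling. For arbitrary normalized kernels we obtain $\sqrt{2/\pi}+\epsilon$. Known schemes match both constants as the code length grows. In this worst-case sense, KRSH with its full subspace cannot be improved as a method for arbitrary kernels. For the Gaussian kernel, used on four of the five benchmarks in [11], its worst-case inflation of $1/\text{margin}^2$ can be lowered from $\pi/2$ to $\pi^2/8$ and no further.

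**A Sharp Inequality for Eigenfunctions:** A square wave has $8/\pi^2$ of its energy at its fundamental frequency. We prove that no $\pm1$-valued function on a flat torus has more than $(8/\pi^2)(1+2\delta)^2$ of its energy on Laplace eigenvalues within a factor $1\pm\delta$ of a given positive number. The bound does not depend on the dimension.

Section 2 reviews earlier work. Section 3 states the main theorem, proves achievability, and reduces impossibility to partially labeled examples. Section 4 constructs those examples. Section 5 computes the exact constants of four existing schemes, and Section 6 discusses limitations.

## 2. Related Work

The closest work falls into two groups.

**Binary Codes for Kernels:** KRSH and kernelized LSH [7] are kernel versions of hyperplane hashing [4]. For shift-invariant kernels, random Fourier features [16] have been binarized by a random threshold [15], by stochastic rounding [19], and by a square wave [3, 18]. Li and Li [8] design Lloyd–Max quantizers for these features, with the square wave as the one-bit case. Their optimization is over quantizers of a given feature, whereas ours is over all codes. Zhang et al. [19] emphasize one-sided spectral bounds as a measure of approximation quality. Gorodissky and Wagner [5] give exact hashing schemes for $p$-exponential kernels on bounded regions and show that the Gaussian kernel has none.

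Real-valued random projections approximately preserve margins [2]. The equivalence of margin and discrepancy [9] shows that sign vectors lose at most a constant factor. We know of no earlier determination of the best factor for binary codes, in either of our two settings.

**Grothendieck-Type and Gradient Inequalities:** Every correlation matrix $K$ admits a random sign vector $h$ with $\mathbb E\,hh^\top\succeq\frac2\pi K$, and $2/\pi$ is optimal. This is a form of the little Grothendieck inequality [6, 17, 13, 1]. Our example for arbitrary kernels uses the classical reason for its optimality, namely that a sign function has at most $2/\pi$ of its Hermite weight in degree one. An extra step is needed to turn this into a statement about margins of fully labeled data. Averaging over Gaussian embeddings is also a familiar device in this area; see, for example, [12].

The Gaussian kernel needs a different analytic input. We use the quantity $u^2+|\nabla u|^2$, which appears in the Bernstein–Szegő inequality and in gradient estimates such as Modica's [10]. Payne and Stakgold [14] used it to bound the mean-to-peak ratio of the first Dirichlet eigenfunction of a convex domain by $2/\pi$. Those arguments compare $u$ with its maximum. We need the ratio of the $L^1$ and $L^2$ norms, which we obtain from a divergence identity. To our knowledge the resulting inequality is new.

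## 3. The Proposed Framework

Section 3.1 states the result. Section 3.2 derives the positive half from known kernel expansions. Section 3.3 gives the reduction behind the negative half.

**Notations:** Let $\mathcal X$ be a set of $n$ samples and let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with matrix $K$. All kernels are *normalized*, meaning that $\kappa(x,x)=1$. A *Gaussian kernel matrix* is the matrix of $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ on finitely many distinct points of some Euclidean space. Such a matrix is positive definite. Other bandwidths correspond to rescaling the points.

The hard margin of a labeling $y\in\{\pm1\}^{\mathcal X}$ is
$$\gamma(K,y)=\max_{\|\omega\|\le1}\ \min_{x\in\mathcal X}\ y(x)\langle\omega,\phi(x)\rangle .$$
By the minimax theorem,
$$\gamma(K,y)^2=\min_{\alpha}\ (\alpha\odot y)^\top K(\alpha\odot y),\tag{1}$$
where $\alpha$ ranges over probability vectors and $\odot$ is the entrywise product. In particular, the margin is continuous in $K$, and $\widehat K\succeq cK$ implies $\gamma(\widehat K,y)^2\ge c\,\gamma(K,y)^2$.

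### 3.1. Margin of the Surrogate Kernel

A *$k$-bit code* is a tuple $H=(h_1,\dots,h_k)$ of functions $h_i:\mathcal X\to\{\pm1\}$. As in [11, Eq. (4)], the sample $x$ is represented by the unit vector $k^{-1/2}(h_1(x),\dots,h_k(x))$. The surrogate kernel matrix is
$$K_H=\frac1k\sum_{i=1}^k h_ih_i^\top .$$
The best fraction of the margin that a single code retains for all labelings is
$$\rho(K)=\sup_{k,H}\ \min_{y:\,\gamma(K,y)>0}\ \frac{\gamma(K_H,y)}{\gamma(K,y)} .$$

**Theorem 3.1.** *Let $\mathcal K$ be the class of all normalized kernel matrices and put $c=2/\pi$, or let $\mathcal K$ be the class of Gaussian kernel matrices and put $c=8/\pi^2$. Let $\epsilon,\delta\in(0,1)$.*

*(a) For each $K\in\mathcal K$ there is a distribution on sign functions with the following property. For every labeling $y$ with $\gamma=\gamma(K,y)>0$, a code of*
$$k\ge60\,\epsilon^{-4}\gamma^{-2}\ln\frac{n+1}{\delta}$$
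*independent draws satisfies $\gamma(K_H,y)\ge(1-\epsilon)\sqrt c\,\gamma$ with probability at least $1-\delta$.*

*(b) There are a matrix $K\in\mathcal K$ and a random labeling $y$ of all its samples, always of positive margin, such that every code $H$ of every length satisfies*
$$\mathbb E_y\!\left[\frac{\gamma(K_H,y)^2}{\gamma(K,y)^2}\right]\le c+\epsilon .$$

*Consequently $\inf_{K\in\mathcal K}\rho(K)=\sqrt c$.*

The last assertion follows from (b), and from (a) with $\delta<2^{-n}$ and a union bound over labelings. Because (b) holds for every fixed code, it also holds in expectation for every randomized algorithm that sees the samples but not the labels. This includes KRSH with any number of landmarks and all unsupervised learned codes.

### 3.2. Two Hashing Schemes

When its subspace is the span of all the samples, KRSH uses $h(x)=\operatorname{sign}\langle G,\phi(x)\rangle$, with $G$ standard Gaussian in that span. Its expected surrogate is [4]
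$$\mathbb E\,h(x)h(x')=\frac2\pi\arcsin\kappa=\frac2\pi\Big(\kappa+\frac{\kappa^3}{6}+\cdots\Big),\tag{2}$$
where $\kappa=\kappa(x,x')$ and all coefficients are nonnegative.

For the Gaussian kernel, the *square-wave* scheme [3, 8, 18] uses $h(x)=\operatorname{sign}\cos(\langle\xi,x\rangle+\theta)$, with $\xi$ standard Gaussian and $\theta$ uniform on $[0,2\pi)$. The cosine coefficients of $\operatorname{sign}\cos t$ are $\pm4/(\pi j)$ for odd $j$ and zero otherwise. Averaging first over $\theta$ and then over $\xi$ gives
$$\mathbb E\,h(x)h(x')=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{\kappa^{j^2}}{j^2}.\tag{3}$$

Entrywise integer powers of $K$ are positive semidefinite. Hence (2) and (3) give $\mathbb E\,hh^\top\succeq cK$ for the two values of $c$, and Theorem 3.1(a) follows from a routine sampling argument.

**Lemma 3.2.** *If a random sign function satisfies $\mathbb E\,hh^\top\succeq cK$ for some $c\ge2/\pi$, then its distribution has the property in Theorem 3.1(a) with this $c$.*

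*Proof.* Put $g=\sqrt c\,\gamma$. By (1), the kernel $\mathbb E\,hh^\top$ has margin at least $g$. So there is a random variable $W=W(h)$ with $\mathbb EW^2\le1$ and $y(x)\,\mathbb E[Wh(x)]\ge g$ for all $x$.

Let $\overline W$ be $W$ clipped to $[-B,B]$, where $B=1/(\epsilon g)$. Since $|W-\overline W|\le W^2/(4B)$, we have $y(x)\,\mathbb E[\overline Wh(x)]\ge(1-\epsilon/4)g$. By Bernstein's inequality, for each $x$ the bound
$$\frac1k\sum_i y(x)\overline W(h_i)h_i(x)\ge(1-\epsilon/2)g$$
fails with probability at most $e^{-k\epsilon^2g^2/38}$. By the multiplicative Chernoff bound, $\frac1k\sum_i\overline W(h_i)^2\le1+\epsilon$ fails with probability at most $e^{-k\epsilon^4g^2/3}$.

Since $38/c<60$, these $n+1$ probabilities sum to at most $\delta$. When none of the bounds fails, the weight vector $k^{-1/2}(\overline W(h_i))_i$ certifies a margin of at least $(1-\epsilon/2)g/\sqrt{1+\epsilon}\ge(1-\epsilon)g$. □

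### 3.3. From Partial to Total Labelings

A code can be tailored to any one small configuration of points. We therefore hide the configuration at a random position in a large set. At first, only the hidden points receive labels.

**Definition.** A *test of value $c$* consists of a normalized kernel matrix $K$ on a finite set $Z$, a number $g>0$, and a random pair $(T,y)$ with $\emptyset\ne T\subseteq Z$ and $y\in\{\pm1\}^T$. We require that $\gamma(K|_T,y)\ge g$ always, and that
$$\mathbb E\Big(\frac1{|T|}\sum_{z\in T}y(z)h(z)\Big)^2\le c\,g^2\qquad\text{for all }h:Z\to\{\pm1\}.\tag{4}$$

Labeling the remaining points could destroy the margin. We prevent this by taking many copies of $Z$. The cost of fitting the hidden labels is then paid in every copy, while the cost of fitting the other labels is paid only once.

**Lemma 3.3.** *Given a test of value $c$ and $\eta\in(0,1)$, there are a normalized kernel matrix $K'$ and a random total labeling $y'$, always of positive margin, such that every code $H$ satisfies*
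$$\mathbb E\left[\frac{\gamma(K_H,y')^2}{\gamma(K',y')^2}\right]\le\frac c{(1-\eta)^2}.$$
*If $K$ is a Gaussian kernel matrix, then $K'$ can be taken to be one too.*

*Proof.* Let $J$ be a positive definite normalized kernel matrix on $Z$, with feature map $\phi_J$. Take $J=K$ in the Gaussian case and $J=I$ otherwise. On $\mathcal X=Z\times\{1,\dots,N\}$ define $K'$ by the unit feature vectors
$$\phi'(z,l)=\big(\sqrt{1-\eta}\ \phi(z)\otimes e_l,\ \ \sqrt\eta\ \phi_J(z)\big).$$
In the Gaussian case, the entries of $K'$ are $K(z,z')$ for $l=l'$ and $\eta K(z,z')$ for $l\ne l'$. This is the Gaussian kernel matrix of the points $(z,\sqrt{\ln(1/\eta)}\,e_l)$.

Draw $(T,y)$ from the test and, independently, a uniform $\sigma\in\{\pm1\}^N$. Put $y'(z,l)=\sigma_ly(z)$ for $z\in T$, and $y'(z,l)=1$ for $z\notin T$.

*Kernel margin.* Choose $\omega_0$ with $\|\omega_0\|\le1/g$ such that $f(z)=\langle\omega_0,\phi(z)\rangle$ satisfies $yf\ge1$ on $T$. The vectors $\phi_J(z)$ are linearly independent. So there is $\omega_1$ for which $\langle\omega_1,\phi_J(z)\rangle$ equals $0$ on $T$ and $1+|f(z)|$ off $T$. There are finitely many pairs $(T,y)$, so $\|\omega_1\|^2\le U$ for some $U$ independent of $N$.

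The vector $\omega=\big((1-\eta)^{-1/2}\omega_0\otimes\sigma,\ \eta^{-1/2}\omega_1\big)$ satisfies
$$\langle\omega,\phi'(z,l)\rangle=\sigma_lf(z)+\langle\omega_1,\phi_J(z)\rangle .$$
Hence $y'\langle\omega,\phi'\rangle\ge1$ on all of $\mathcal X$. For $N$ large enough,
$$\gamma(K',y')^{-2}\le\|\omega\|^2\le\frac N{(1-\eta)g^2}+\frac U\eta\le\frac N{(1-\eta)^2g^2}.\tag{5}$$

*Hashed margin.* Put $M_{il}=|T|^{-1}\sum_{z\in T}y(z)h_i(z,l)$. Taking $\alpha$ uniform on $T\times\{1,\dots,N\}$ in (1) gives
$$\gamma(K_H,y')^2\le\frac1k\sum_i\Big(\frac1N\sum_l\sigma_lM_{il}\Big)^2 .$$
Averaging over $\sigma$ removes the cross terms. Applying (4) to each function $h_i(\cdot,l)$ then gives $\mathbb E\,\gamma(K_H,y')^2\le cg^2/N$. Combine this with (5). □

## 4. Lower Bound Analysis

By Lemma 3.3, it remains to construct Gaussian tests with values tending to $8/\pi^2$ and general tests with values tending to $2/\pi$. The Gaussian case has three steps. We bound the energy of a hash function in a thin frequency shell, find a classification problem that responds only to one such shell, and hide that problem in a grid.

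**An Inequality for Eigenfunctions:** Let $\mathcal M$ be a closed Riemannian manifold with nonnegative Ricci curvature. Expectations and norms on $\mathcal M$ refer to its normalized volume. Only flat tori are needed for Theorem 3.1.

**Theorem 4.1.** *Let $u:\mathcal M\to\mathbb R$ be smooth and put $f=\Delta u+u$. Then*
$$\frac\pi2\,\mathbb E|u|\ \le\ \mathbb E\sqrt{u^2+|\nabla u|^2}+\mathbb E|f|+\mathbb E|\nabla f|.\tag{6}$$
*In particular, if $\Delta u=-\lambda u$ with $\lambda>0$, then $\|u\|_1\le\frac{2\sqrt2}\pi\|u\|_2$. Equality holds for plane waves on a flat torus.*

*Proof.* We construct a vector field whose divergence dominates the difference between the two integrands in (6).

*Step 1: auxiliary functions.* For $0<\psi\le\pi/2$ define
$$p(\psi)=\sin\psi-\psi\cos\psi,\qquad b(\psi)=\frac1{\sin\psi}\int_0^\psi p(t)\cos t\,dt,$$
$$q(\psi)=\frac{p(\psi)-b(\psi)}{\sin\psi},\qquad a(\psi)=\frac{\psi+b(\psi)\cos\psi}{\sin\psi}-\frac\pi2 .$$
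Since $p'=\psi\sin\psi$, the function $p$ increases from $0$ to $1$. The number $b(\psi)$ is a weighted average of $p$ over $[0,\psi]$. Hence $0\le b\le p\le1$ and $q\ge0$.

Write $C=\cos\psi$ and $S=\sin\psi$. Differentiation gives
$$b'=qC,\qquad a'=\frac{p-b+b'SC}{S^2}=q\,\frac{1+C^2}{S}.\tag{7}$$
Thus $a$ increases from $a(0^+)=1-\pi/2$ to $a(\pi/2)=0$, and $|a|\le1$. Substituting the definitions gives $q+aC+bS=(p+\psi C)/S-\frac\pi2C$, that is,
$$q+aC+bS=1-\frac\pi2|C|.\tag{8}$$

Extend these functions to $(0,\pi)$ by $a(\pi-\psi)=-a(\psi)$, $b(\pi-\psi)=b(\psi)$ and $q(\pi-\psi)=q(\psi)$. Because $a(\pi/2)=b'(\pi/2)=0$, the extended $a$ and $b$ are continuously differentiable. The identities $b'=qC$, $a'=q(1+C^2)/S$ and (8) hold on all of $(0,\pi)$.

*Step 2: the length of the gradient.* Fix $\eta>0$ and let $w=\sqrt{|\nabla u|^2+\eta^2}$. Bochner's formula reads
$$w\Delta w+|\nabla w|^2=|\nabla^2u|^2+\langle\nabla u,\nabla\Delta u\rangle+\operatorname{Ric}(\nabla u,\nabla u).$$
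Since $w\nabla w=\nabla^2u\,\nabla u$, we have $|\nabla w|\le|\nabla^2u|$. Using $\operatorname{Ric}\ge0$ and $\Delta u=f-u$, we obtain
$$\Delta w\ge\frac{-|\nabla u|^2+\langle\nabla u,\nabla f\rangle}{w}\ge-w-|\nabla f|.\tag{9}$$

*Step 3: the vector field.* Since $w>0$, we can write $u=R\cos\psi$ and $w=R\sin\psi$ with smooth functions $R>0$ and $\psi\in(0,\pi)$. Then $\nabla\psi=(C\nabla w-S\nabla u)/R$. Let
$$V=a(\psi)\nabla u+b(\psi)\nabla w .$$
This field is continuously differentiable, and
$$\operatorname{div}V=a\Delta u+b\Delta w+\langle\nabla\psi,\ a'\nabla u+b'\nabla w\rangle .$$
By (7), the last term equals
$$\frac qR\Big(C^2|\nabla w|^2+\frac{2C^3}S\langle\nabla u,\nabla w\rangle-(1+C^2)|\nabla u|^2\Big)
=\frac qR\Big(C^2\Big|\nabla w+\frac CS\nabla u\Big|^2-\frac{|\nabla u|^2}{S^2}\Big).$$
Here we used $C^4/S^2+1+C^2=1/S^2$. Since $q\ge0$ and $|\nabla u|\le w=RS$, this term is at least $-qR$. Together with (8) and (9), this gives
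$$\operatorname{div}V\ \ge\ -R\,(q+aC+bS)-|f|-|\nabla f|\ =\ \frac\pi2|u|-R-|f|-|\nabla f| .$$
The divergence has mean zero. Taking expectations and letting $\eta\to0$ proves (6).

For an eigenfunction, rescale the metric so that $\lambda=1$. Then $f=0$ and $\|\nabla u\|_2=\|u\|_2$, so the right side of (6) is at most $\sqrt2\,\|u\|_2$. A plane wave of amplitude one has $\|u\|_1=2/\pi$ and $\|u\|_2=1/\sqrt2$. □

**Corollary 4.2.** *Let $h:\mathcal M\to[-1,1]$ be measurable, let $\lambda>0$, and let $0\le\delta\le1$. Let $u$ be the orthogonal projection of $h$ onto the eigenspaces of $-\Delta$ with eigenvalues in $[(1-\delta)\lambda,(1+\delta)\lambda]$. Then*
$$\|u\|_2^2\le\frac8{\pi^2}(1+2\delta)^2 .$$

*Proof.* Rescale so that $\lambda=1$, and put $A=\|u\|_2$. The function $u$ is a finite sum of eigenfunctions. With $f=\Delta u+u$, we have
$$\|\nabla u\|_2^2\le(1+\delta)A^2,\qquad \|f\|_2\le\delta A,\qquad \|\nabla f\|_2\le\sqrt2\,\delta A .$$
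By (6) and the Cauchy–Schwarz inequality,
$$A^2=\mathbb E[hu]\le\mathbb E|u|\le\frac2\pi\big(\sqrt{2+\delta}+(1+\sqrt2)\delta\big)A\le\frac{2\sqrt2}\pi(1+2\delta)A .\qquad\square$$

**Parity Selects One Bandwidth:** Let $r=\sqrt{2\ln3}$ and let $m\ge1$ be an integer. The *parity cube* consists of the points $rv$, for $v\in\{0,1\}^{3m}$, with labels $\chi(v)=(-1)^{v_1+\dots+v_m}$. For $s\ge0$ and independent uniform $v,v'$, put
$$F(s)=\mathbb E_{v,v'}\,\chi(v)\chi(v')\,e^{-sr^2\|v-v'\|^2/2}.$$
The expectation factors over the coordinates, so
$$F(s)=\Big(\frac{1-3^{-s}}2\Big)^{m}\Big(\frac{1+3^{-s}}2\Big)^{2m}=F(1)\,\Phi(s)^m,\tag{10}$$
where
$$\Phi(s)=\frac{27}{32}(1-3^{-s})(1+3^{-s})^2=1-\frac{27}{32}\Big(3^{-s}-\frac13\Big)^2\Big(3^{-s}+\frac53\Big).$$
Thus $0\le\Phi\le1$, and $\Phi$ is bounded away from $1$ outside any neighborhood of $s=1$.

For the Gaussian feature map, let $\omega=\mathbb E_v\,\chi(v)\phi(rv)$. The same factorization gives $\langle\omega,\phi(rv)\rangle=F(1)\chi(v)$ and $\|\omega\|^2=F(1)$. The squared Gaussian margin of the parity cube is therefore at least $F(1)$.

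**The Test for the Gaussian Kernel:** We now place the parity cube at a random position and orientation.

**Proposition 4.3.** *For every $\delta\in(0,1)$ there is a test with a Gaussian kernel matrix and value*
$$\frac{\frac8{\pi^2}(1+2\delta)^2+\delta}{(1-\delta)^2}.$$

*Proof.* Choose $m$ so that $\Phi(s)^m\le\delta$ whenever $s\ge0$ and $|s-1|>\delta$. For positive integers $D$ and $L$, let
$$Z=(L^{-1}\mathbb Z)^D\cap[0,L)^D,$$
equipped with the Gaussian kernel of the Euclidean distance. For $x\in\mathbb R^D$, obtain $[x]\in Z$ by reducing each coordinate modulo $L$ and rounding it down to a multiple of $1/L$.

Let $x$ be uniform on $[0,L)^D$. Independently, let $Q$ be a $D\times3m$ matrix of independent $N(0,1/D)$ entries. Put $z_v=[x+rQv]$. Let $\mathcal E$ be the event that the points $z_v$ are distinct and that, with labels $\chi(v)$, their squared margin is at least $g^2:=(1-\delta)F(1)$.

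As $D\to\infty$, the matrix $Q^\top Q$ tends to the identity in probability. For fixed $D$ and $L\to\infty$, all the points $x+rQv$ lie in $[0,L)^D$ with probability tending to one. In that case rounding moves each of them by at most $\sqrt D/L$. By continuity of the margin, we can therefore choose $D$ and then $L$ so that $\Pr(\mathcal E)\ge1-\delta$. The test consists of $T=\{z_v\}$ and $y(z_v)=\chi(v)$, conditioned on $\mathcal E$.

To check (4), fix $h:Z\to\{\pm1\}$. The step function $\tilde h(x)=h([x])$ on the torus $\mathbb R^D/(L\mathbb Z)^D$ has Fourier coefficients $\hat h(\xi)$, indexed by $\xi\in(2\pi/L)\mathbb Z^D$, with $\sum_\xi|\hat h(\xi)|^2=1$. Without conditioning, Parseval's identity gives
$$\mathbb E_x\big(\mathbb E_v\,\chi(v)h(z_v)\big)^2=\sum_\xi|\hat h(\xi)|^2\ \mathbb E_{v,v'}\,\chi(v)\chi(v')\,e^{ir\langle\xi,Q(v-v')\rangle}.$$
The variable $\langle\xi,Q(v-v')\rangle$ is a centered Gaussian with variance $\|\xi\|^2\|v-v'\|^2/D$. Averaging over $Q$ and using (10), we get
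$$\mathbb E_{x,Q}\big(\mathbb E_v\,\chi(v)h(z_v)\big)^2=F(1)\sum_\xi|\hat h(\xi)|^2\,\Phi\big(\|\xi\|^2/D\big)^m .$$

By Corollary 4.2 with $\lambda=D$, the terms with $\big|\|\xi\|^2/D-1\big|\le\delta$ contribute at most $\frac8{\pi^2}(1+2\delta)^2$ to the sum. By the choice of $m$, the other terms contribute at most $\delta$. Conditioning on $\mathcal E$ multiplies the expectation of a nonnegative variable by at most $1/(1-\delta)$. Since $F(1)=g^2/(1-\delta)$, the claim follows. □

**The Test for Arbitrary Kernels:** Here the linear kernel on a sphere suffices, and Hermite degree takes the place of frequency.

**Proposition 4.4.** *For every $\delta\in(0,1)$ there is a test of value $(2/\pi+\delta)/(1-\delta)^2$.*

*Proof.* Take an integer $d\ge3/\delta$. Give the unit vector $v/\sqrt d$, for $v\in\{\pm1\}^d$, the label $v_1$. The linear margin of this configuration is at least $1/\sqrt d$.

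Let $Z$ be a finite net of the unit sphere of $\mathbb R^D$, with the linear kernel. For $x\ne0$, let $[x]$ be the net point nearest to $x/\|x\|$, with ties broken in a fixed order. Let $Q$ be a $D\times d$ standard Gaussian matrix and put $z_v=[Qv/\sqrt d]$.

For large $D$ and a sufficiently fine net, the following holds with probability at least $1-\delta$: the points $z_v$ are distinct and, with labels $v_1$, have squared margin at least $g^2:=(1-\delta)/d$. Conditioning on this event defines the test.

Fix $h:Z\to\{\pm1\}$. Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $x\mapsto h([x])$, so that $\sum_jW_j=1$. For a standard Gaussian vector $G$,
$$W_1=\max_{\|\theta\|=1}\big(\mathbb E\,h([G])\langle\theta,G\rangle\big)^2\le(\mathbb E|G_1|)^2=\frac2\pi .$$
The vectors $Qv/\sqrt d$ and $Qv'/\sqrt d$ are standard Gaussian with correlation $t=\langle v,v'\rangle/d$. Mehler's formula and the symmetry among coordinates give
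$$\mathbb E_Q\big(\mathbb E_v\,v_1h(z_v)\big)^2=\sum_jW_j\,\mathbb E[v_1v_1't^j]=\sum_jW_j\,\mathbb E\,t^{j+1}.$$
The odd moments of $t$ vanish, $\mathbb Et^2=1/d$, and every higher even moment is at most $\mathbb Et^4\le3/d^2$. The sum is thus at most $(2/\pi+\delta)/d$. Conditioning as in Proposition 4.3 completes the proof. □

*Proof of Theorem 3.1(b).* Apply Lemma 3.3 to the test of Proposition 4.3 or Proposition 4.4, with $\delta$ and $\eta$ sufficiently small. □

**Spectral Domination:** The theorem also determines the analogue of the little Grothendieck constant for Gaussian kernel matrices.

**Corollary 4.5.** *The largest $c$ such that every Gaussian kernel matrix $K$ admits a random sign vector with $\mathbb E\,hh^\top\succeq cK$ is $c=8/\pi^2$.*

*Proof.* Equation (3) attains this value. By Lemma 3.2, a larger value would give $\inf_K\rho(K)>2\sqrt2/\pi$, contradicting Theorem 3.1. □

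## 5. Comparison of Existing Schemes

The parity cube also gives the exact worst-case performance of particular schemes on the Gaussian kernel, in the limit of infinitely many independent bits. Write $\kappa^\infty$ for the identity kernel.

**Proposition 5.1.** *Let $\mu$ be a probability measure on $[0,\infty]$. For each Gaussian kernel matrix $K$, let $\widehat K$ be the matrix of $\int\kappa^s\,d\mu(s)$. Then*
$$\inf_{K,y}\frac{\gamma(\widehat K,y)^2}{\gamma(K,y)^2}=\mu(\{1\}).$$

*Proof.* Each $\kappa^s$ is positive semidefinite, so $\widehat K\succeq\mu(\{1\})K$ and the ratio is at least $\mu(\{1\})$. On the parity cube, take $\alpha$ uniform in (1) and use (10). This bounds the ratio by $\int\Phi^m\,d\mu$, where $\Phi(\infty)=27/32$. By dominated convergence, the integral tends to $\mu(\{1\})$ as $m\to\infty$. □

| Scheme | Limiting surrogate | Worst-case fraction of margin |
|---|---|---|
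| One-bit stochastic rounding [19] | $\frac12\kappa+\frac12\kappa^\infty$ | $1/\sqrt2\approx0.707$ |
| Random threshold [15] | $1-\frac8{\pi^2}+\frac{16}{\pi^2}\sum_{j\ge1}\frac{\kappa^{j^2}}{4j^2-1}$ | $4/(\sqrt3\,\pi)\approx0.735$ |
| KRSH, full subspace [11] | Eq. (2) | $\sqrt{2/\pi}\approx0.798$ |
| Square wave [3, 8, 18] | Eq. (3) | $2\sqrt2/\pi\approx0.900$ |
| Any label-oblivious code (Theorem 3.1) | arbitrary | at most $2\sqrt2/\pi$ |

Table 1. Worst-case constants for the Gaussian kernel. Codes are scaled to unit norm, and the four named schemes use the bandwidth of the target kernel.

The unavoidable loss is thus decided by one coefficient of the surrogate. Stochastic rounding is the only scheme of the four whose surrogate is proportional to the kernel off the diagonal, yet it has the smallest constant.

## 6. Limitations and Future Work

We have determined the worst-case loss of hard margin under label-oblivious binary hashing, for arbitrary normalized kernels and for the Gaussian kernel. The results have three limitations.

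1. The hard data sets are very large and have small margins. The theorem limits uniform guarantees and does not predict test accuracy on benchmarks. We have also not optimized the number of bits in Theorem 3.1(a).
2. The Gaussian constant requires unbounded dimension. In $\mathbb R^D$, comparing Fourier transforms gives $\kappa^{j^2}\succeq j^{-D}\kappa$. The square wave therefore achieves $c=\frac8{\pi^2}\sum_{j\text{ odd}}j^{-2-D}>\frac8{\pi^2}$. The optimum in a fixed dimension remains open.
3. We use the unit-norm sign features of Hash-SVM. Multi-level codes, and sparse binary codes that are recentered and rescaled before training, are not covered. Treating them would require analogues of Corollary 4.2 for other quantizers.
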